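# A Depth Separation for Fine-tuning with Linear Teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine-tuning with linear teachers is known to be sample efficient in two situations. Linear regression quickly corrects a shift of the source task along the top eigenvectors of the target covariance, and very deep linear networks correct a change in its scale. We ask whether both effects can be obtained together. We show that they cannot be obtained by minimizing any regularizer over the interpolating solutions, however the regularizer depends on the pretrained model. On a Gaussian problem in dimension $d$, all such methods need $\Omega(d)$ target samples, and so do balanced networks of every depth. We then give a four-layer linear network, initialized independently of both tasks, for which ordinary pretraining and fine-tuning by gradient flow solve the same problem from two samples. Among networks whose first layer starts at zero, this example is optimal in two senses: three layers need $\Omega(d)$ samples, and no depth improves its worst-case risk at interpolation by more than a constant factor.

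## 1 Introduction

A fine-tuned model usually has many ways to fit its small training set, and its success depends on which one the optimizer selects. Shachaf, Brutzkus and Globerson [1] studied this selection for a source teacher $\theta_S$ and a target teacher $\theta_T$ that are both linear. They found two favorable relations between the tasks. If $\theta_T-\theta_S$ lies in the top eigenspace of the target covariance, then linear regression on $n$ samples has risk $O(n^{-3/2})$ [1, Theorem 4.2]. If $\theta_T$ is a positive multiple of $\theta_S$, then an infinitely deep balanced network has zero risk [1, Theorem 5.3].

A natural way to improve these results is to combine them. This calls for a network that learns

$$\theta_T=\alpha\theta_S+be$$

from few samples, where $e$ is the top eigenvector and $\alpha,b$ are unknown. One might look for an architecture with a better implicit regularizer, since gradient flow on linear networks is often characterized as minimizing a regularizer subject to fitting the data [2, 3, 4].

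Our first result is that no such regularizer exists. The set of interpolating solutions does not reveal how much of the change in the task is rescaling and how much is shift. Every method that sees only this set needs $\Omega(d)$ samples.

Our second result is that gradient flow can solve the problem nonetheless. We give a diagonal initialization of a fully connected four-layer linear network. After pretraining and fine-tuning all layers to zero loss, its worst-case risk is of the same order as that of linear regression with $\alpha$ known. When the top eigenvalue is large, two samples suffice. Thus no implicit regularizer can account for the generalization of this network, even approximately.

Finally, we show that four is the smallest depth for which this can happen when the first layer starts at zero. With three layers, the tangent kernel always has condition number at most $4$, whatever the widths and the other weights are. This forces a sample complexity of $\Omega(d)$.

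## 2 Related work

The closest work is [1], whose model we use. Its formula for the fine-tuned predictor assumes balanced weights, and its high-probability bound for deep networks assumes isotropic inputs. Tahir et al. [5] study the exact risk of fine-tuning for isotropic inputs and teachers of equal norm. Implicit regularizers for certain unbalanced initializations are derived in [3, 4]. In diagonal networks, fine-tuning minimizes a penalty determined by pretraining [6, 7]; see also [8]. Our first lower bound applies to all characterizations of this form.

Several works show that gradient methods need not minimize a norm [9] or a more general regularizer [10, 11], and [12] studies when a reparametrized flow is a mirror flow. These results concern the description of the learned model, and do not show that every regularizer generalizes worse. Kale et al. [13] prove such a statistical separation for one-pass SGD, using specially constructed nonconvex sample losses. Our separation is for full-batch training to zero square loss, with Gaussian inputs and a linear teacher.

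Our construction borrows two ideas. Training the first layer briefly and then refitting the head is a standard procedure in the theory of feature learning [14, 15]. Exponentially small weights are known to delay the activation of a coordinate [16]. We use the second idea to make gradient flow carry out the first without a schedule. We also use the conservation laws of [17] and a path-length argument of the kind in [18].

## 3 Preliminaries and settings

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\hat w=w/\|w\|$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

The target inputs are the rows of $X\in\mathbb R^{n\times d}$. They are drawn independently from $\mathcal N(0,\Sigma)$, where

$$\Sigma=I+(\lambda-1)ee^\top$$

for an unknown unit vector $e$. The labels are $y=X\theta_T$. We denote by $P_\parallel$ the projection onto the row space of $X$, and set $P_\perp=I-P_\parallel$. The population risk of $\beta\in\mathbb R^d$ is $R(\beta)=\|\Sigma^{1/2}(\beta-\theta_T)\|^2$.

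**Definition 3.1.** An *instance* consists of unit vectors $\theta_S,e$ and a target $\theta_T=\alpha\theta_S+be$ such that

$$0<\alpha\le100,\qquad |b|\le100,\qquad 0.1\le\langle\theta_S,e\rangle\le0.9,\qquad\langle\theta_T-\theta_S,e\rangle\ge1.$$

A depth-$L$ linear network has weights $\Theta=(W_1,\dots,W_L)$ and predictor $\beta=W_1\cdots W_L\in\mathbb R^d$. It is pretrained by gradient flow (GF) on the square loss of the source task. The resulting weights are then fine-tuned by GF on the square loss of $(X,y)$. If $g$ is the negative gradient of the current loss with respect to $\beta$, then

$$\dot W_j=(W_1\cdots W_{j-1})^\top g\,(W_{j+1}\cdots W_L)^\top.\tag{1}$$

Differentiation shows that each $W_j^\top W_j-W_{j+1}W_{j+1}^\top$ is conserved in both phases [17]. The network is *balanced* if these matrices vanish.

The following assumptions hold throughout.

**Assumption 3.2 (Dominant eigenvalue).** For a sufficiently large absolute constant $C_0$, we have $2\le n\le d/C_0$ and $\lambda\ge C_0(d/n)^2$.

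For example, $\lambda=d^3$ is allowed for all $2\le n\le d/C_0$.

**Assumption 3.3 (Whitened source inputs).** The pretraining loss is a positive multiple of $\|\beta-\theta_S\|^2$.

In particular, the source inputs carry no information about $e$.

## 4 Analyzing fine-tuning with an implicit regularizer

In this section we consider methods that use the target data only through the set $\mathcal S=\{\beta:X\beta=y\}$.

**Definition 4.1.** A *solution-set rule* is a measurable, possibly randomized map from $(\theta_S,\mathcal S)$ to a predictor in $\mathbb R^d$. It may depend on $n$, $d$ and $\lambda$.

The main example is $\arg\min_{\beta\in\mathcal S}Q(\beta;\theta_S)$ for an arbitrary function $Q$, with ties broken without further use of the data. The definition also covers minimizing a function of the weights, such as their distance from the pretrained weights, subject to interpolation.

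**Theorem 4.2.** *For every solution-set rule and every unit vector $\theta_S$, there is an instance with source $\theta_S$ on which the output $\beta$ of the rule satisfies $R(\beta)\ge1$ with probability at least $0.4$.*

In the proof, we reflect the data and the eigenvector $e$ inside the row space of $X$, about the line through $P_\parallel\theta_S$. After changing the sign of $b$ and adjusting $\alpha$, we obtain an equally likely instance with the same solution set and a distant target. The full proof is in Appendix B.

Under its convergence assumptions, Theorem 5.2 of [1] states that a balanced network with a unit source is fine-tuned to

$$\beta=\|\beta\|^{(L-1)/L}P_\perp\theta_S+P_\parallel\theta_T.$$

The norm $s=\|\beta\|$ therefore solves $s^{-2/L}\|P_\perp\theta_S\|^2+s^{-2}\|P_\parallel\theta_T\|^2=1$. The left side is strictly decreasing in $s$, and $\mathcal S$ determines $P_\parallel$ and $P_\parallel\theta_T$. Hence $\beta$ is a function of $(\theta_S,\mathcal S)$.

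**Corollary 4.3.** *The conclusion of Theorem 4.2 holds for the balanced predictors of [1] at every depth, including the limit $L\to\infty$.*

The theorem also limits the possible rates. Take $n$ large and $\lambda=d=\lceil C_0n\rceil$, and divide the inputs by $\sqrt d$. The covariance then has norm $1$ and trace below $2$. For $\alpha=1$, linear regression has risk $O(n^{-3/2})$ by [1]. For unknown $\alpha$, every solution-set rule has worst-case risk $\Omega(1/n)$. So no such rule satisfies Theorem 4.2 of [1] with $\theta_S$ replaced by its best multiple.

## 5 Analyzing fine-tuning in four-layer linear networks

We next show that GF can do much better than all solution-set rules. For a small constant $\eta$ and a large number $A$, let $\delta=\exp(-\frac58\eta^2A)$. Before pretraining, set $W_1=0\in\mathbb R^{d\times2}$ and

$$W_2=\eta^{-1/4}\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\quad W_3=\eta^{-1/4}\begin{pmatrix}3/5&0&0\\0&4/5&0\\0&0&A\end{pmatrix},\quad W_4=\eta^{-1/4}\begin{pmatrix}1\\1\\\delta\end{pmatrix}.\tag{2}$$

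All entries are trained, including those that start at zero. To obtain hidden widths of at least $d$, as in [1], one can add units with zero incoming and outgoing weights. These remain zero under (1).

**Theorem 5.1.** *There is an absolute constant $\eta>0$ such that the following holds for every $A\ge\lambda^{10}$ and every instance, with probability at least $0.99$. Pretraining from (2) converges to weights that represent $\theta_S$. Fine-tuning from these weights converges to a predictor $\beta$ with $X\beta=y$ and*

$$R(\beta)\le C\,\frac{d^2}{n^2\lambda}.\tag{3}$$

For $\lambda=d^3$, two samples give risk $O(1/d)$, while every solution-set rule needs $\Omega(d)$ samples to get below risk $1$. In the normalized example after Corollary 4.3, the network has risk $O(n^{-2})$, against $\Omega(1/n)$ for those rules.

The proof follows the path through the entry $A$. This path is dormant until $\|\beta\|^2$ reaches about $5/4$, which happens after pretraining and early in fine-tuning. Until then, the fine-tuning gradient points almost along $e$. The unequal entries $3/5$ and $4/5$ make $W_2W_3W_4$ rotate slowly, so $W_1$ stores $\theta_S$ and $e$ in independent hidden directions. Once the dormant path is active, the upper layers move much faster than $W_1$. They solve the regression on these two features, and little training remains afterwards. The full proof is in Appendix C.

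The network thus exploits the fact that the top eigendirection is fitted first. This order is invisible in the solution set.

### 5.1 Can more depth help?

If $W_1$ starts at zero, pretraining keeps its columns parallel to $\theta_S$, and fine-tuning adds only vectors from the row space of $X$. The following bound therefore applies to every such network that reaches zero loss, at any depth and width.

**Theorem 5.2.** *For every instance, with probability at least $0.99$, every $\beta\in\mathcal S$ in the span of $\theta_S$ and the rows of $X$ satisfies*

$$R(\beta)\ge c\,b^2\frac{d^2}{n^2\lambda}.$$

Thus (3) is tight whenever $|b|\ge1$. The same lower bound applies to linear regression initialized at $\alpha\theta_S$, so in the worst case the network loses only a constant factor by not knowing $\alpha$. The proof is in Appendix C.4.

## 6 Analyzing fine-tuning in networks with at most three layers

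By (1), the predictor evolves as $\dot\beta=Mg$, where

$$M=\sum_{j=1}^L\|W_{j+1}\cdots W_L\|^2\,(W_1\cdots W_{j-1})(W_1\cdots W_{j-1})^\top$$

is the matrix of the tangent kernel. The four-layer network succeeds because $M$ becomes very large on the learned features, relative to all other directions. The next lemma shows that fewer layers cannot produce this effect.

**Lemma 6.1.** *Let $L\le3$, and suppose that $W_1=0$ before pretraining. For arbitrary widths and arbitrary initial values of the other layers, throughout both phases,*

$$\|v\|^2I\preceq M\preceq4\|v\|^2I,\qquad v=W_2\cdots W_L.$$

**Theorem 6.2.** *Consider an instance with $\langle\theta_S,e\rangle=0.1$, $\alpha=100$ and $b=-8.9$. With probability at least $0.99$, every network as in Lemma 6.1 whose pretraining converges to weights representing $\theta_S$ satisfies $R(\beta(t))\ge1$ at all times $t$ of fine-tuning.*

To prove this, we show that a well-conditioned flow fits the data after traveling a short distance, which is not enough to reach the target. Since the bound holds at all times, early stopping does not help. Both proofs are in Appendix D.

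## 7 Discussion

The two benefits of fine-tuning identified in [1] cannot be combined by increasing the depth of a balanced network or by changing the implicit regularizer. They can be combined by dropping balancedness, and with a zero first layer the required depth is exactly four.

The example is deliberately constructed. It uses an exponentially small weight, continuous time, a unit source with whitened inputs, and a target that exceeds the source along one dominant eigenvector. We do not claim that standard random initializations behave this way. The lower bounds concern classes of methods and are not information-theoretic. In particular, Theorem 4.2 does not cover finite penalties or regularizers that depend on the target inputs.

It would be interesting to know whether the exponentially small weight is necessary at depth four, and whether one network can handle many dominant eigenvectors.

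## Appendix A. Properties of the target data

This appendix collects the concentration estimates used in all the proofs. Write $u=\theta_S=\rho e+\sqrt{1-\rho^2}f$, where $f$ is a unit vector orthogonal to $e$. Let $V=\operatorname{span}\{u,e\}$, and let $\Pi$ be the projection onto $V^\perp$. Define

$$\mu=\frac d{n\lambda},\qquad\varepsilon=\frac d{n\sqrt\lambda},\qquad\text{so that}\quad\lambda^{-1}\le\mu\le\varepsilon^2\le C_0^{-1}.$$

Implicit constants never depend on $C_0$, which is fixed last. We may therefore take $n/d$, $\mu$ and $\varepsilon$ to be as small as needed.

Write $X=\sqrt\lambda\,ze^\top+G_0$, where $z\sim\mathcal N(0,I_n)$ and $G_0$ is an independent matrix with i.i.d. rows $\mathcal N(0,I-ee^\top)$. Normalize it as

$$\bar X=\frac{X}{\sqrt\lambda\|z\|}=\hat ze^\top+G,\qquad Ge=0.$$

Multiplying a loss by a positive constant only rescales time, so we take the fine-tuning loss to be $\frac12\|\bar X(\beta-\theta_T)\|^2$.

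**Lemma A.1.** *The following hold on an event $\mathcal E$ of probability at least $0.99$.*

*(a) The $n$ singular values of $G$ are $\asymp\sqrt\mu$ and are within a factor $4$ of each other. Both $Gf$ and its component orthogonal to $z$ have norm $\asymp\lambda^{-1/2}$.*

*(b) For all $r$, $\|\bar X^\top r\|^2=\langle\hat z,r\rangle^2+\|G^\top r\|^2$. Also, $\bar X^\top\bar X=ee^\top+O(\sqrt\mu)$.*

*(c) $\|P_\perp e\|\asymp\sqrt\mu$, $\ \|P_\parallel f\|=O(\sqrt{n/d})$, and $|e^\top P_\perp f|=O(\lambda^{-1/2})$.*

*(d) For all $w$, $\ \|\Sigma^{1/2}w\|\le C\big(\sqrt\lambda\|\bar Xw\|+\sqrt{d/n}\,\|\Pi w\|\big)$.*

*Proof.* The squared norms of $z$, of $G_0f$, and of the component of $G_0f$ orthogonal to $z$ are chi-squared with $n$, $n$ and $n-1$ degrees of freedom. With suitable constants, all three are $\asymp n$ with probability at least $0.995$, uniformly in $n\ge2$.

The singular values of a standard Gaussian $n\times(d-1)$ matrix lie within $\sqrt n+t$ of $\sqrt{d-1}$ with probability at least $1-2\exp(-t^2/2)$ [19, Theorem II.13]. Taking $t=\sqrt d/4$ puts those of $G_0$ in $[\sqrt d/2,2\sqrt d]$. This proves (a). Part (b) follows from (a) and $Ge=0$.

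For (c), we have

$$\|P_\perp e\|^2=\min_r\|e-\bar X^\top r\|^2=\min_r\left[(1-\langle\hat z,r\rangle)^2+\|G^\top r\|^2\right].$$

The choice $r=\hat z$ gives $O(\mu)$, and the minimum is at least $\min_s[(1-s)^2+c\mu s^2]\asymp\mu$. Next, $\|P_\parallel f\|\le\|Gf\|/\sigma_{\min}(\bar X)=O(\sqrt{n/d})$. Finally, $e+G^\top\hat z=\bar X^\top\hat z$ is in the row space, so

$$|e^\top P_\perp f|=|\hat z^\top GP_\perp f|\le\|Gf\|+\|G\|\|P_\parallel f\|=O(\lambda^{-1/2}).$$

For (d), write $w=w_1e+w_2f+\Pi w$, and let $D=\|\bar Xw\|+\|G\|\|\Pi w\|$. Then $\|w_1\hat z+w_2Gf\|\le D$. Projecting orthogonally to $z$ gives $|w_2|\le C\sqrt\lambda D$, and hence $|w_1|\le CD$. The claim follows from $\|\Sigma^{1/2}w\|\le\sqrt\lambda|w_1|+|w_2|+\|\Pi w\|$ and $\lambda\mu=d/n$. ∎

## Appendix B. Proof for implicit regularizers

*Proof of Theorem 4.2.* Fix $u$. Independently draw $e$ uniformly among the unit vectors with $\langle u,e\rangle=1/2$, $b$ uniformly from $\{-1,1\}$, and $\alpha$ uniformly from $[5,100]$. This is always an instance. Then draw $X$.

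Let $J$ be the reflection that equals $-I$ on $\{x\in\operatorname{row}(X):x\perp u\}$ and equals $I$ on the orthogonal complement. Almost surely $P_\parallel u\ne0$, and

$$Ju=u,\qquad P_\perp J=P_\perp,\qquad P_\parallel Je=sP_\parallel u-P_\parallel e,\quad\text{where }s=\frac{2\langle P_\parallel u,e\rangle}{\|P_\parallel u\|^2}.$$

Define

$$\mathcal T(e,X,b,\alpha)=(Je,\ XJ,\ -b,\ \alpha+bs).$$

The matrices $X$ and $XJ$ have the same row space. The new target $\theta_T'=(\alpha+bs)u-bJe$ satisfies

$$P_\parallel\theta_T'=P_\parallel\theta_T,\qquad\theta_T'-\theta_T=b\,(sP_\perp u-2P_\perp e).\tag{4}$$

So $\mathcal T$ leaves $\mathcal S$ unchanged. For the same internal randomness, the rule returns the same predictor in both cases.

We next check that $\mathcal T$ preserves measure. The compact group of orthogonal maps fixing $u$ acts on $\omega=(e,X)$ by $Q\omega=(Qe,XQ^\top)$, and preserves the law of $\omega$. The reflection $J(\omega)$ belongs to this group, and $J(Q\omega)=QJ(\omega)Q^\top$. For an independent Haar-distributed $Q$,

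$$J(\omega)\omega\ \overset d=\ J(Q\omega)Q\omega=QJ(\omega)\omega\ \overset d=\ Q\omega\ \overset d=\ \omega.$$

The second equality in law uses right invariance of Haar measure, conditionally on $\omega$. By Fubini's theorem, $\mathcal T$ preserves the product of the law of $(e,X,b)$ with Lebesgue measure in $\alpha$.

On $\mathcal E$, Lemma A.1(c) gives $P_\parallel u=e/2+O(\sqrt\mu+\sqrt{n/d})$. For large $C_0$ we therefore have $3\le s\le5$, $\|P_\perp u\|\ge0.8$ and $\|P_\perp e\|\le0.1$. By (4), $\|\theta_T'-\theta_T\|>2$. Both covariances dominate $I$, so the common output has risk at least $1$ on one of the two instances.

Let $\mathcal B$ be the event that the risk is at least $1$, and let $\Omega=\mathcal E\cap\{10\le\alpha\le95\}$. We have shown that $\Omega\subseteq\mathcal B\cup\mathcal T^{-1}\mathcal B$. On $\Omega$ the new value of $\alpha$ stays in $[5,100]$, so $\Pr(\Omega\cap\mathcal T^{-1}\mathcal B)\le\Pr(\mathcal B)$. Thus

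$$2\Pr(\mathcal B)\ge\Pr(\Omega)\ge0.99\cdot\tfrac{85}{95}>0.8.$$

Some fixed instance therefore has failure probability at least $0.4$. ∎

## Appendix C. Proofs for four-layer networks

We work on $\mathcal E$. We first derive the dynamics, then show that the first layer learns the plane $V$, and then show that the upper layers fit the target inside it.

### C.1 The dynamics

Multiply all weights by $\eta^{1/4}$ and both teachers by $\eta$. By homogeneity, this preserves the trajectories up to a change of time and multiplies the risk by $\eta^2$. The prefactors in (2) disappear, the source is $\eta u$, and the target is $\theta=\eta\theta_T$. Let $\mathcal L(\beta)=\frac12\|\bar X(\beta-\theta)\|^2$.

We choose $\eta$ small and then $C_0$ large in terms of $\eta$. In particular, $A$ is as large as needed, and $\sqrt\mu,\ 1/A,\ \delta\le\eta$. Until $\eta$ is fixed in the proof of Lemma C.1, implicit constants do not depend on it.

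During pretraining, $(I-uu^\top)W_1$ satisfies a homogeneous linear equation and so remains zero. Hence $\beta=\phi u$ and $g=(\eta-\phi)u$ for a scalar $\phi$. Pretraining is therefore a time change of (1) with the constant $g=\eta u$, stopped at the first time $t_0$ at which $\phi=\eta$. We will show that $t_0$ is finite, so pretraining converges to $\Theta(t_0)$. We use a single clock for both phases:

$$g(t)=\eta u\quad(t<t_0),\qquad g(t)=\bar X^\top\bar X(\theta-\beta(t))\quad(t\ge t_0).$$

The first phase is gradient ascent on $\eta\langle u,\beta\rangle$, which increases by at most $\eta^2$. The second is gradient flow on $\mathcal L$, which starts at $O(\eta^2)$. Consequently,

$$\|g\|=O(\eta),\qquad\int_0^\infty\|\dot\Theta\|^2=O(\eta^2),\qquad\int_s^t\|\dot\Theta\|=O(\eta\sqrt{t-s}).\tag{5}$$

Write $W=W_1$, $W_2=[U\ \ p]$ and $W_3W_4=(m^\top,Aq)^\top$, where $U\in\mathbb R^{2\times2}$, $p,m\in\mathbb R^2$ and $q\in\mathbb R$. Then

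$$\beta=Wv,\qquad v=\bar v+Aqp,\qquad\bar v=Um.$$

The term $Aqp$ is the dormant path. Initially $p=0$, $q=\delta$, and $\bar v$ is the unit vector $v_0=(3/5,4/5)^\top$.

Let $h=W^\top g$. Equation (1) gives

$$\dot W_2=h(W_3W_4)^\top,\qquad\tfrac d{dt}(W_3W_4)=\big(\|W_4\|^2I+W_3W_3^\top\big)W_2^\top h.$$

By conservation, $W_3W_3^\top=W_2^\top W_2+\operatorname{diag}(E,A^2)$, where $E=-\frac1{25}\operatorname{diag}(16,9)$. Setting $B=\|W_4\|^2I+W_2W_2^\top$, we obtain the exact equations

$$\dot W=gv^\top,\qquad\dot p=Aqh,\qquad\dot q=Ap^\top(I+A^{-2}B)h,\qquad\dot{\bar v}=Nh,\tag{6}$$

where $N=\|m\|^2I+UEU^\top+UU^\top B$.

The quantities $\bar v,B,N$ are polynomials in the weights that do not involve the last row of $W_3$. By (5), on $[0,6]$ we have

$$\bar v=v_0+O(\eta),\qquad N=4I+E+O(\eta),\qquad\|B\|=O(1),\qquad\|p\|=O(\eta).\tag{7}$$

Moreover, (6) gives $\frac d{dt}(q^2-\|p\|^2)=2A^{-2}p^\top B\dot p$. Integrating and using (5),

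$$\|p\|\le|q|+O(1/A)\qquad\text{on }[0,6].\tag{8}$$

### C.2 Learning the two features

**Lemma C.1.** *For a sufficiently small fixed $\eta$, there are a time $t_1\in(t_0,5)$ and a matrix $F\in\mathbb R^{d\times2}$ with range $V$ and singular values in $[c,C]$, such that at time $t_1$,*

$$\|W-F\|\le C\sqrt\mu,\qquad Aq\,p^\top h\ge c.$$

*Proof.* Let $t_1$ be the first time at which $A|q|\|p\|=\eta$, or $\|\beta\|^2=\frac32\eta^2$, or $t=5$. All times in this proof lie in $[0,t_1]$.

*The predictor.* By (7), $v=v_0+O(\eta)$. With $k(t)=\int_0^tg$, it follows that

$$W=kv_0^\top+O(\eta^2),\qquad\beta=k+O(\eta^2).\tag{9}$$

For $t\le t_0$ we get $\beta=\eta tu+O(\eta^2)$. Hence $\min(t_0,t_1)\le1+O(\eta)$, and $t_0=1+O(\eta)$ if $t_0\le t_1$.

For $t\ge t_0$, let $\xi=\langle\theta-\beta,e\rangle$ and $x(t)=\int_{t_0}^t\xi$. Lemma A.1(b) and (9) give

$$g=\xi e+O(\eta\sqrt\mu),\qquad\beta=\eta u+xe+O(\eta^2).\tag{10}$$

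Since $\rho>0$ and $\|\beta\|^2\le\frac32\eta^2$, we have $x\le0.72\eta$. The last condition of Definition 3.1 gives $\xi\ge\eta-x-O(\eta^2)\ge\eta/4$. Therefore $t-t_0\le3$, and so $t_1<5$.

*The gradient of the upper layers.* From $\rho\ge0.1$ and (10), all pairs of times satisfy $\langle g(s),g(t)\rangle\ge\eta^2/50$. Since $h(t)=\int_0^t\langle g(s),g(t)\rangle v(s)\,ds$, for $t>0$ we have

$$\hat h=v_0+O(\eta),\qquad\|h(t)\|\ge\eta^2t/100.\tag{11}$$

Let $S(t)=\int_0^t\|h\|$. We have $\frac d{dt}\|W\|_F^2=2\langle h,v\rangle=2(1+O(\eta))\|h\|$. Together with (9), this gives

$$2S=\|\beta\|^2+O(\eta^3).\tag{12}$$

*The dormant path.* In the time variable $\tau=AS$, equations (6) and (11) become

$$p(\tau)=\int_0^\tau q\hat h\,d\sigma,\qquad q'(\tau)=\int_0^\tau\kappa(\sigma,\tau)q(\sigma)\,d\sigma,\qquad q(0)=\delta.$$

Here $\kappa(\sigma,\tau)=\hat h(\sigma)^\top(I+A^{-2}B(\tau))\hat h(\tau)$ lies in $[\omega_-^2,\omega_+^2]$, for numbers $\omega_\pm=1\pm C\eta$. The kernel is positive, so Picard iteration gives

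$$\delta\cosh(\omega_-\tau)\le q\le\delta\cosh(\omega_+\tau).$$

In particular, $q>0$ and $p=(v_0+O(\eta))\int_0^\tau q$. Hence $p^\top h\ge\frac12\|p\|\|h\|$, and

$$\tfrac14A\delta^2\sinh(2\omega_-\tau)\le Aq\|p\|\le A\delta^2\exp(2\omega_+\tau).$$

By (12), $2\omega_\pm\tau=A(\|\beta\|^2+O(\eta^3))$. Recall that $\delta^2=\exp(-\frac54\eta^2A)$. If $\|\beta\|^2=\frac32\eta^2$, the lower bound exceeds $\eta$ for large $A$, which is impossible on $[0,t_1]$. Thus $Aq\|p\|=\eta$ at $t_1$. The upper bound gives

$$\|\beta\|^2\le1.2\eta^2\quad\Longrightarrow\quad Aq\|p\|\le A\exp(-\eta^2A/25)<1/A.\tag{13}$$

So $\|\beta(t_1)\|^2>1.2\eta^2$. It follows that $t_0<t_1$ and, by (10), that $x(t_1)\ge0.09\eta$. By (11), at time $t_1$ we also have $Aq\,p^\top h\ge\frac\eta2\|h\|\ge\eta^3/400$.

*The first layer.* Define

$$F=ua_1^\top+ea_2^\top,\qquad a_1=\eta\int_0^{t_0}\bar v,\qquad a_2=\int_{t_0}^{t_1}\xi\bar v.$$

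A direct calculation gives $\det(v_0,(4I+E)v_0)=84/625$. By (6), (7) and (11), for $s\le t$,

$$\det(\bar v(s),\bar v(t))=\int_s^t\det\big(\bar v(s),N(r)h(r)\big)\,dr\ge\tfrac1{10}\big(S(t)-S(s)\big).$$

Bilinearity and (11) now yield

$$\det(a_1,a_2)\ge\frac{\eta\,x(t_1)}{10}\int_0^{t_0}\big(S(t_0)-S(s)\big)\,ds\ge c\eta^4.$$

We now fix $\eta$ and allow constants to depend on it. The vectors $a_1,a_2$ are bounded and $0.1\le\rho\le0.9$, so $F$ has range $V$ and singular values in $[c,C]$.

By (6) and (10),

$$\|W(t_1)-F\|\le C\sqrt\mu+C\int_0^{t_1}Aq\|p\|\,dt.$$

The integral over $[0,t_0]$ is $O(1/A)$ by (13). On $[t_0,t_1]$ we have $\frac d{dt}\|p\|^2=2Aq\,p^\top h\ge cAq\|p\|$, so the rest of the integral is at most $C\|p(t_1)\|^2$. By (8), $\|p\|^2\le q\|p\|+O(1/A)=O(1/A)$. Since $1/A\le\sqrt\mu$, the lemma follows. ∎

### C.3 Proof of Theorem 5.1: Fitting the target

The next lemma shows that it suffices to keep the first layer close to $F$.

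**Lemma C.2.** *Suppose that $W=F+O(\sqrt\mu)$. Then every $\beta=Wv$ satisfies*

$$\|v\|\le C\|\beta\|,\qquad\|\Sigma^{1/2}(\beta-\theta)\|\le C\big(\sqrt{\lambda\mathcal L(\beta)}+\varepsilon\big).$$

*Moreover, some $v^*$ with $\|v^*\|\le C$ satisfies $\mathcal L(Wv^*)\le C\mu^2$.*

*Proof.* The first inequality holds because $\sigma_{\min}(W)\ge c$. Let $w=\beta-\theta$. Since $\Pi F=0$ and $\Pi\theta=0$,

$$\|\Pi w\|\le C\sqrt\mu\|v\|\le C\sqrt\mu\big(1+\|\Sigma^{1/2}w\|\big).$$

Lemma A.1(d) gives $\|\Sigma^{1/2}w\|\le C\sqrt{\lambda\mathcal L(\beta)}+C\varepsilon(1+\|\Sigma^{1/2}w\|)$. For small $\varepsilon$, rearranging proves the second inequality.

The map $(I-\Pi)W:\mathbb R^2\to V$ has a bounded inverse. Let $v^*$ be the preimage of $\theta$. Then $Wv^*-\theta=\Pi Wv^*$ is orthogonal to $e$ and has norm $O(\sqrt\mu)$. Thus $\|\bar X(Wv^*-\theta)\|=\|G\Pi Wv^*\|=O(\mu)$. ∎

**Lemma C.3.** *There is a time $t_2\ge t_1$ at which $W=F+O(\sqrt\mu)$ and $\mathcal L(\beta)=O(\mu^2)$.*

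*Proof.* Consider the interval $\mathcal I=[t_1,t_1+A^{-1/2}]$. By (5), the weights move by $O(A^{-1/4})$ on $\mathcal I$, and hence so does $W\bar v$. In particular, $W=F+O(\sqrt\mu)$ on $\mathcal I$.

At time $t_1$, convexity and Lemma C.1 give

$$\mathcal L(W\bar v)-\mathcal L(Wv)\ge Aq\,p^\top h\ge c.$$

On $\mathcal I$, the first loss changes by $O(A^{-1/4})$ and the second does not increase. The gap therefore remains at least $c/2$. Since $W,\bar v$ are bounded and $\mathcal L$ is Lipschitz on bounded sets, $\|v-\bar v\|=A|q|\|p\|$ is bounded below by a positive constant on $\mathcal I$. By (8), so is $Aq^2$ when $A$ is large. Consequently,

$$\|\dot\Theta\|^2\ge\|\dot p\|^2=A^2q^2\|h\|^2\ge cA\|h\|^2\qquad\text{on }\mathcal I.$$

By (5), some $t_2\in\mathcal I$ has $\|h(t_2)\|\le CA^{-1/4}$. At this time Lemma C.2 gives $\|v\|\le C\sqrt\lambda$. Using convexity again,

$$\mathcal L(Wv)\le\mathcal L(Wv^*)+\langle h,v^*-v\rangle\le C\mu^2+C\sqrt\lambda\,A^{-1/4}\le C\mu^2.$$

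The last step uses $A\ge\lambda^{10}$ and $\mu\ge1/\lambda$. ∎

*Proof of Theorem 5.1.* By Lemma C.1, $t_0$ is finite, so pretraining converges as claimed.

Consider $t\ge t_2$, for as long as $\|\Theta(t)-\Theta(t_2)\|\le1$. Then $\|W\|\le C$ and

$$\|\bar X\beta\|\ge\|\bar X\theta\|-O(\mu)\ge\langle\theta,e\rangle-O(\sqrt\mu)\ge\eta/2.$$

Hence $\|v\|\ge c$. Lemma A.1(a,b) gives $\|\dot\Theta\|\ge\|\dot W\|_F=\|v\|\|g\|\ge c\sqrt{\mu\mathcal L}$. Since $\dot{\mathcal L}=-\|\dot\Theta\|^2$, while the loss is positive we obtain

$$\dot{\mathcal L}\le-c\mu\mathcal L,\qquad-\tfrac d{dt}\sqrt{\mathcal L}\ge c\sqrt\mu\,\|\dot\Theta\|.$$

The path after $t_2$ thus has length at most $C\sqrt{\mathcal L(\beta(t_2))/\mu}=O(\sqrt\mu)<1$, so these estimates hold for all $t\ge t_2$. The weights converge, the loss tends to zero, and $W(\infty)=F+O(\sqrt\mu)$. Lemma C.2 bounds the risk by $C\varepsilon^2$. Undoing the scaling by $\eta$ proves (3). ∎

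### C.4 Proof of Theorem 5.2: Optimality of the rate

Let $w=\beta-\theta_T$ and $r=\sqrt{R(\beta)}$. We have $P_\parallel w=0$, and $P_\perp\beta=\gamma P_\perp u$ for some scalar $\gamma$. Hence

$$w=P_\perp(x_1e+x_2f),\qquad x_1=(\gamma-\alpha)\rho-b,\qquad x_2=(\gamma-\alpha)\sqrt{1-\rho^2}.$$

In particular, $|b|\le|x_1|+3|x_2|$. On $\mathcal E$, the inequalities $|\langle w,f\rangle|\le r$ and $\sqrt\lambda|\langle w,e\rangle|\le r$ combine with Lemma A.1(c) to give

$$|x_2|\le Cr+C|x_1|/\sqrt\lambda,\qquad\varepsilon|x_1|=\sqrt\lambda\,\mu|x_1|\le Cr+C|x_2|.$$

Substitute the first inequality into the second. Since $1/\sqrt\lambda=\varepsilon n/d$ and $n/d$ is small, we get $\varepsilon|x_1|\le Cr$, and then $|x_2|\le Cr$. As $\varepsilon\le1$, it follows that $\varepsilon|b|\le Cr$. ∎

## Appendix D. Proofs for networks with at most three layers

*Proof of Lemma 6.1.* The term $j=1$ of $M$ is $\|v\|^2I$, and the other terms are positive semidefinite. This gives the lower bound, and settles $L=1$, where $v=1$. Below, a subscript $0$ denotes the value before pretraining.

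For $L=2$, conservation gives $\|W_1\|_F^2=\|v\|^2-\|v_0\|^2$. Thus $M\preceq2\|v\|^2I$.

For $L=3$, put $a=W_3$, $D=W_2W_2^\top$ and $T=W_2^\top W_2$. The conservation laws read

$$W_1^\top W_1=D-D_0,\qquad T-T_0=aa^\top-a_0a_0^\top.$$

Taking traces gives $\|W_1\|_F^2=\|a\|^2-\|a_0\|^2$. Since $T_0\succeq0$,

$$\|v\|^2=a^\top Ta\ge\|a\|^4-\langle a,a_0\rangle^2\ge\|a\|^2\|W_1\|_F^2.$$

This bounds the term $j=2$ by $\|v\|^2I$. For $j=3$, the matrices $D-D_0$ and $D_0$ are positive semidefinite, so

$$\begin{aligned}\|W_1W_2\|_F^2&=\operatorname{tr}\big((D-D_0)D\big)\le\operatorname{tr}D^2-\operatorname{tr}D_0^2=\operatorname{tr}T^2-\operatorname{tr}T_0^2\\&\le2\operatorname{tr}\big(T(T-T_0)\big)=2a^\top Ta-2a_0^\top Ta_0\le2\|v\|^2.\end{aligned}$$

The second line uses $\operatorname{tr}\big((T-T_0)^2\big)\ge0$. Adding the three terms gives $M\preceq4\|v\|^2I$. ∎

*Proof of Theorem 6.2.* We work on $\mathcal E$ and start time at the beginning of fine-tuning. Let $r=\bar X(\theta_T-\beta)$ and $\ell=\|r\|$, so that $g=\bar X^\top r$. Lemma 6.1 gives $\|Mg\|^2\le4\|v\|^2g^\top Mg$ and $\|v\|^2\|g\|^2\le g^\top Mg$. Therefore

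$$\|\dot\beta\|\,\|g\|\le2g^\top Mg=-2\ell\dot\ell.\tag{14}$$

In the given instance, $\theta_T-u=e+99\sqrt{0.99}\,f$, which has norm greater than $98$. Let $s=\|G\|$. By Lemma A.1(a), for large $C_0$ we have $s\le0.1$ and

$$\|G(\theta_T-u)\|\le C\lambda^{-1/2}=C\sqrt{\mu n/d}\le s.$$

Thus $5s<1-s\le\ell(0)\le1.1$.

As long as $\beta$ has traveled a distance of at most $3$, the component of $r$ orthogonal to $z$ has norm at most $\|G(\theta_T-\beta)\|\le4s$. Lemma A.1(b) then gives $\|g\|^2\ge\ell^2-16s^2$. By (14), the distance traveled while also $\ell\ge5s$ is at most

$$2\int_{5s}^{\ell(0)}\frac{\ell\,d\ell}{\sqrt{\ell^2-16s^2}}\le2\ell(0)<3.$$

So $\beta$ travels less than $3$ before $\ell$ reaches $5s$.

Afterwards we use $\|g\|\ge s\ell/4$, which holds at all times by Lemma A.1(a,b). By (14), the remaining distance is at most $2\cdot(4/s)\cdot5s=40$. Hence at every time,

$$\sqrt{R(\beta(t))}\ge\|\beta(t)-\theta_T\|\ge98-43>1.\qquad∎$$
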